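\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ran}{\operatorname{ran}}
\title{\bf The Leader's Value in a Stochastic Stackelberg Contracting Game with Non-Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad A follower controls the drift of a Brownian output and observes an arbitrary linear part of the noise. A leader observes the output and commits to a contract, which may use reports from the follower and may impose unbounded fines. Neither player's information need contain the other's. We prove that the supremum of the leader's payoff is the value of a single-player control problem, in which incentives expose the follower only to the noise he observes. This holds for convex effort costs on a compact set and continuous path-dependent payoffs of polynomial growth, when the leader does not disclose his private observations. For a risk-neutral leader and a risk-averse follower, disclosure does not help, and the noise hidden from the follower has no effect on the value. Reports are unnecessary under overlapping information, that is, when the two observation projections commute. In a model with exponential utility, quadratic effort cost and hidden savings, we compute the value explicitly and prove a converse: if the projections do not commute, reports strictly raise the value for every productivity vector outside a proper subspace.

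\section{Introduction}

We write $x\cdot y$ for the Euclidean scalar product, $\top$ for transposition, $\|\cdot\|$ for the supremum norm of a path, and $\cE(\cdot)$ for the stochastic exponential. For a nonnegative matrix $S$, the pseudo-inverse is $S^+$ and the orthogonal projection onto the range $\ran S$ is $\Pi_S$. Brownian motions may have singular covariance matrices.

\subsection{Motivation}

Shi, Wang and Xiong \cite{SWX} introduced Stackelberg differential games with overlapping information by way of a contracting problem of the following kind.

\medskip
{\it Example 1.1:} (Contracting with a partly informed agent) An agent exerts hidden effort $a$ and produces the output
\begin{equation}\label{example}
dY_t=a_tdt+\sigma_1dW_1(t)+\sigma_2dW_2(t)+\sigma_3dW_3(t).
\end{equation}
He observes $W_1$ and $W_3$ but not $W_2$, and he can save in secret. The principal chooses how to pay him.
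\medskip

In \cite{SWX} the principal's payment is adapted to the exogenous processes $W_2$ and $W_3$. It therefore does not react to effort, and the result is an open-loop game. To reward effort, the payment must depend on $Y$. But then the agent does not know the performance on which he is paid, and the principal does not know what the agent believes about it. The agent's continuation utility, which is the state variable of continuous-time contract theory, is no longer known to both parties.

We ask what the principal can achieve in this situation, and what is special about overlapping information.

\subsection{Problem formulation}

Let $W$ be a standard Brownian motion in $\R^d$ and let $\sigma\in\R^{n\times d}$ be such that $\Sigma=\sigma\sigma^\top$ is invertible. The leader observes
\begin{equation}\label{output}
Y_t=\int_0^ta_sds+\sigma W_t,\qquad t\in[0,T].
\end{equation}
The follower chooses $a$ and observes $\Pi_1W$, where $\Pi_1$ is any orthogonal projection. Let $\Pi_2=\sigma^\top\Sigma^{-1}\sigma$ be the projection onto the directions of noise that enter the leader's observation.

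We call the information {\it overlapping} if $\Pi_1\Pi_2=\Pi_2\Pi_1$. Equivalently, after a rotation of $W$, each projection selects a set of coordinates. The structure of \cite{SWX} corresponds to the sets $\{1,3\}$ and $\{2,3\}$.

The noise in the output splits into two independent Brownian motions: $M=\sigma\Pi_1W$, which the follower sees, and $N=\sigma(I-\Pi_1)W$, which he does not. Their covariance matrices are
\begin{equation}
S=\sigma\Pi_1\sigma^\top,\qquad R=\Sigma-S.
\end{equation}
We call $\hat Y=\int_0^\cdot a_sds+M$ the follower's {\it forecast}. The rest of his observation is independent of $(M,N)$, and we represent it by a private lottery. The projection $Y^c$ of $Y$ onto $\ker R$ coincides with that of $\hat Y$, so both players know it.

We use the weak formulation. On the canonical space, under $\PP^0$, let $X,N,\theta,\eta$ be independent. Here $X$ and $N$ are Brownian motions in $\ran S$ and $\ran R$ with covariances $S$ and $R$. The uniform variables $\theta$ and $\eta$ are the lotteries of the leader and of the follower. Put $\cF_t=\sigma(\theta,\eta,X_s,N_s;s\le t)$.

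A {\it mechanism} consists of finitely many dates $0=t_0<\dots<t_\ell=T$ and the following rules.
\begin{itemize}
\item At each $t_i>0$ the follower sends a report.
\item At each $t_i<T$ the leader then sends a message. It is a Borel function of $\theta$, the reports received and the past of $Y^c$. It includes the value of his own control $v$ on $(t_i,t_{i+1}]$.
\item At $T$ the leader delivers a utility $w\in\R$. It is a Borel function of $\theta$, all reports and the whole path of $Y$.
\end{itemize}
The leader chooses the dates and the Polish spaces of reports and messages. In a mechanism {\it with feedback}, messages may depend on the entire past of $Y$. A mechanism without reports is {\it silent}.

A {\it strategy} $\alpha$ of the follower specifies an effort $a$ with values in a set $A$, predictable for the filtration generated by $X$, $\eta$ and the messages. It also specifies each report as a Borel function of what he has seen. The play is defined date by date through
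\begin{equation}\label{weak}
\hat Y_t=X_t+\int_0^t(I-\Pi_S)a_sds,\qquad Y=\hat Y+N,\qquad
\frac{d\PP^\alpha}{d\PP^0}=\cE\Big(\int a^\top S^+dX\Big)_T.
\end{equation}
Under $\PP^\alpha$, the processes $M=X-\int\Pi_Sa\,dt$ and $N$ are independent $\cF_t$-Brownian motions, and $Y=\int a\,dt+M+N$. Without feedback, the effort, the reports, the messages and the density are functions of $(X,\theta,\eta)$. Hence
\begin{equation}\label{indep}
\mbox{without feedback, $N$ is independent of $(X,\theta,\eta)$ under every $\PP^\alpha$.}
\end{equation}

The follower and the leader maximize, respectively,
\begin{equation}\label{payoffs}
J_1=\E^\alpha\Big[w-\int_0^Th(a_t,v_t)dt\Big],\qquad
J_2=\E^\alpha\Big[\int_0^Tf(a_t,v_t)dt+G(Y,w)\Big].
\end{equation}
An expectation is $-\infty$ if the negative part is not integrable. Except in Section 4, we assume the following.

\medskip
\noindent{\bf (A1.1)}\quad{\it $A\subset\R^n$ is compact and convex, and $v$ takes values in a compact metric space. The functions $f$ and $h$ are continuous, and $h$ is convex in $a$.}

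\smallskip
\noindent{\bf (A1.2)}\quad{\it $G$ is continuous on $C([0,T];\R^n)\times\R$ and nonincreasing in $w$. For some $p\ge2$, $|G(y,w)|\le C(1+\|y\|^p+|w|^p)$.}
\medskip

One should think of $w=U(\xi)$, where $\xi$ is a payment and the increasing utility $U$ has range $\R$. In particular, fines are unbounded. The leader may be risk averse, and $G$ may depend on a state driven by $Y$, such as his assets.

A mechanism and a strategy form an {\it admissible pair} if the strategy is a best response, $w\in L^p(\PP^\alpha)$, and $J_1$ is at least a given reservation level $\underline w$. The leader's value $V$ is the supremum of $J_2$ over admissible pairs without feedback.

\subsection{Literature review and the contribution of this paper}

Stackelberg games with overlapping information have been studied in open-loop linear quadratic form \cite{SWX,SS}. Continuous-time contract theory starts with Holmstr\"om and Milgrom \cite{HM}. Sannikov \cite{San} and Cvitani\'c, Possama\"{\i} and Touzi \cite{CPT} reduced it to the control of the agent's continuation utility. He \cite{He} and Williams \cite{Wil} treated hidden savings under exponential utility. In these works the agent observes everything on which his contract is written, which is our case $R=0$. The same is true of the partially observed model of Hu, Ren and Touzi \cite{HRT} and of the recent limited liability model \cite{BDV}.

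At the other extreme, Mirrlees \cite{Mir} showed that rare large fines approach the first best when the agent cannot react to a Gaussian noise. This is our case $S=0$. M\"uller \cite{Mul} and Hellwig and Schmidt \cite{HS} examined the gap between the two extremes through discrete-time approximations.

In discrete time, the gain from withholding information goes back to Abreu, Milgrom and Pearce \cite{AMP}. Private evaluations were studied by MacLeod \cite{Mac} and Fuchs \cite{Fuc}, and the value of an agent's report by Dye \cite{Dye}. The closest works we know are those of Chan and Zheng \cite{CZ} and Chan and Zhang \cite{CZh}. In the first, the efficiency loss grows with the correlation between the two parties' evaluations. The second uses reports of correlated signals to approach efficiency in repeated games with side payments. We know of no earlier determination of the value in the Brownian model when both $S$ and $R$ are nonzero.

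Our results are as follows.

(i) Under (A1.1)--(A1.2), for every $\Pi_1$, the value $V$ equals that of a control problem in which the incentive term of the follower's utility is driven by $M$ alone (Theorem 2.2). It is approached by periodic reviews at which the follower reports his forecast. Obedience and truthful reporting form an exact best response.

(ii) If, in addition, the leader is risk neutral and the cost of delivering utility is convex, then feedback does not raise the value and $R$ does not affect it. The classical reduction then holds with $S$ in place of $\Sigma$.

(iii) Under (A1.1)--(A1.2) and overlapping information, silent mechanisms achieve the same value (Theorem 3.1).

(iv) For exponential utility, quadratic effort cost, hidden savings and a risk-neutral principal, the value is explicit (Theorem 4.1). In this model, reports are worthless for all productivity vectors if and only if the information is overlapping (Theorem 4.2).

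We borrow three ideas. The martingale description of incentives comes from \cite{San,CPT}. The bet in Lemma 2.1 is a smooth form of the penalty in \cite{Mir}. Checking a report against a correlated observation is the principle of Cr\'emer and McLean \cite{CM}. We show that, together, they remove every incentive constraint except those that the follower can hide in his own noise.

Section 2 treats the follower and then the leader. Section 3 concerns overlapping information, and Section 4 hidden savings. Section 5 lists what remains open.

\section{Main results}

We begin with the bet used to check reports. It is fair when a report is correct, and its largest possible gain is small. When a report is wrong, it is worth less than a prescribed linear function of the error.

\medskip
\noindent{\bf Lemma 2.1}\quad{\it Let $\mathsf N$ be a centered Gaussian vector in $\R^k$, let $e_1,\dots,e_k$ be the standard basis, and let $K>0$. For $u,x\in\R^k$ put
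\begin{equation}\label{bet}
b_u(x)=\frac1K\Big(1-e^{-Ku\cdot x-\frac12K^2{\rm Var}(u\cdot\mathsf N)}\Big),\qquad
\beta_u=b_u+\sum_{j=1}^k(b_{e_j}+b_{-e_j}).
\end{equation}
Then $\beta_u\le(2k+1)/K$, and $\sup_{u,x}(\beta_u(x)+C|x|)<\infty$ for every $C$. For every $\delta\in\R^k$,
\begin{equation}\label{betmean}
\E b_u(\mathsf N+\delta)=\frac{1-e^{-Ku\cdot\delta}}{K},\qquad
\E\beta_u(\mathsf N+\delta)\le u\cdot\delta-K|\delta|^2,
\end{equation}
with equality at $\delta=0$.}

\smallskip
\noindent{\it Proof.}\quad Each $b_u$ is at most $1/K$, and $b_{e_j}+b_{-e_j}$ equals $2/K$ minus a positive multiple of $\cosh(Kx_j)$. This gives the two pointwise bounds. The identity in (\ref{betmean}) is the Gaussian Laplace transform. The inequality follows from $1-e^{-z}\le z$ and $2(\cosh z-1)\ge z^2$. $\Box$

\subsection{Problem of the follower}

Fix a mechanism, with or without feedback, and a best response $\alpha$. We work under $\PP^\alpha$. Let $(\cG_t)$ be the usual augmentation of the follower's filtration. We may enlarge $\cG_T$ by any part of $\cF_T$. This does not change the predictable processes, and $M$ remains a $\cG_t$-Brownian motion.

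Let $\delta$ be bounded and $\cG_t$-predictable, with $\delta_t\in\ran S$ and $a_t+\delta_t\in A$. We take a version that is predictable for the follower's unaugmented filtration. Replace $a$ by $a+\delta$ and keep all his other rules. Since $(I-\Pi_S)\delta=0$, induction over the dates in (\ref{weak}) shows that the output, reports, messages and payments remain the same functions on the canonical space. The probability is multiplied by $\cE(\int\delta^\top S^+dM)_T$. We call this a {\it masked deviation}: the follower changes his effort and behaves as if the noise had changed instead.

For use in Section 4, we allow $A=\R^n$ with bounded efforts, and we describe the follower's utility only by the next condition.

\medskip
\noindent{\bf (A2.1)}\quad{\it The follower's realized utility $\Xi$ is in $L^2$, and a masked deviation changes it to
$$\Xi-\int_0^T[k_t(a_t+\delta_t)-k_t(a_t)]dt.$$
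Here $k_t(a')$ is predictable, and is continuous and convex in $a'$. For every $C$, the variable $\int_0^T\sup_{a'\in A,|a'|\le C}|k_t(a')|dt$ is in $L^2$.}
\medskip

For an admissible pair in (\ref{payoffs}), this holds with $k_t=h(\cdot,v_t)$. Consider the Kunita--Watanabe decomposition
\begin{equation}\label{KW}
\E[\Xi|\cG_t]=L_t+\int_0^t\zeta_s\cdot dM_s,
\end{equation}
where the martingale $L$ is strongly orthogonal to $M$.

Let $\cE^\varepsilon$ be the density of the masked deviation $\varepsilon\delta$, for $0<\varepsilon<1$. Optimality of $\alpha$ and convexity of $k_t$ give
$$\E\Big[\cE^\varepsilon\Big(\Xi-\varepsilon\int_0^T[k_t(a_t+\delta_t)-k_t(a_t)]dt\Big)\Big]\le\E\Xi.$$
As $\varepsilon\downarrow0$, the quotient $(\cE^\varepsilon-1)/\varepsilon$ tends to $\int_0^T\delta^\top S^+dM$ in $L^2$. Since $SS^+\delta=\delta$, we obtain
$$\E\int_0^T\big[\zeta_t\cdot\delta_t-k_t(a_t+\delta_t)+k_t(a_t)\big]dt\le0.$$
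By measurable selection, choose $\delta_t$ to maximize the integrand subject to $\delta_t\in\ran S$, $a_t+\delta_t\in A$ and $|\delta_t|\le1$. The maximum is nonnegative, so it vanishes almost everywhere. Concavity removes the restriction $|\delta_t|\le1$. This proves the following necessary condition.

\medskip
\noindent{\bf Theorem 2.1}\quad{\it Let $\alpha$ be a best response satisfying {\bf (A2.1)}, and define $\zeta$ by (\ref{KW}). Then, $dt\otimes d\PP^\alpha$-almost everywhere, $a_t$ maximizes $\zeta_t\cdot a'-k_t(a')$ over $a'\in A\cap(a_t+\ran S)$.}

\subsection{Problem of the leader}

Let $\Gamma$ be the set of triples $(a,v,z)$ such that $a$ maximizes $z\cdot a'-h(a',v)$ over $a'\in A$. Let $\Gamma_S\supset\Gamma$ be the set of triples for which $a\in A$ maximizes the same function over $A\cap(a+\ran S)$.

A {\it control system} consists of a probability space, a filtration $(\cG_t)$ satisfying the usual conditions, and the following objects:
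\begin{itemize}
\item a $\cG_t$-Brownian motion $M$ with covariance $S$, and a Brownian motion $N$ with covariance $R$ that is independent of $\cG_T$;
\item a predictable process $(a,v,Z)$ with values in $\Gamma$, such that $\E(\int_0^TZ^\top SZdt)^{p/2}<\infty$;
\item an $L^p$-martingale $L$, strongly orthogonal to $M$, with $\E L_0\ge\underline w$;
\item a variable $\omega\in L^p(\cG_T\vee\sigma(N))$ with $\E[\omega|\cG_T]=0$.
\end{itemize}
The martingale $L$ represents the initial promise and later lotteries. The variable $\omega$ allows the risk $N$ to be shared at time $T$, and plays no role in incentives. Put
\begin{equation}\label{system}
Y=\int_0^\cdot a_tdt+M+N,\qquad w=L_T+\int_0^Th(a_t,v_t)dt+\int_0^TZ_t\cdot dM_t+\omega,
\end{equation}
and define, over all control systems,
\begin{equation}\label{V0}
V_0=\sup\E\Big[\int_0^Tf(a_t,v_t)dt+G(Y,w)\Big].
\end{equation}
A {\it relaxed system} is defined in the same way with $\Gamma_S$ in place of $\Gamma$. Let $V_0'\ge V_0$ be the corresponding supremum. We show in five steps that $V=V_0=V_0'$.

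\medskip
{\bf Step 1.}\quad {\it The bound $V\le V_0'$.} Take an admissible pair without feedback. Use the filtration of Subsection 2.1, with $\theta$ added to $\cG_T$. Apply (\ref{KW}) to $\Xi=w-\int_0^Th\,dt$, and set $Z=\zeta$ and $\omega=w-\E[w|\cG_T]$.

By Theorem 2.1, $(a,v,Z)\in\Gamma_S$ almost everywhere. The Burkholder--Davis--Gundy inequalities give the required integrability of $Z$ and $L$. Moreover $\E L_0=J_1\ge\underline w$, and $N$ is independent of $\cG_T$ by (\ref{indep}). We thus have a relaxed system with payoff $J_2$.

Suppose next that
\begin{equation}\label{neutral}
G(y,w)=B\cdot y_T-\Phi(w),\qquad B\in\R^n,\quad\Phi\mbox{ convex},
\end{equation}
and take an admissible pair with feedback. Theorem 2.1 still applies, and Jensen's inequality gives
$$\E G(Y,w)\le\E\int_0^TB\cdot a_tdt-\E\Phi\big(\E[w|\cG_T]\big).$$
Hence $J_2$ is at most the payoff of the relaxed system with the same $(a,v,Z,L)$, with $\omega=0$, and with an independent copy of $N$. So $J_2\le V_0'$ in this case too.

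\medskip
{\bf Step 2.}\quad {\it Simple controls, and the equality $V_0'=V_0$.} Let $(a,v,z)\in\Gamma_S$. Choose $a_j\in A$ to maximize
$$z\cdot a'-h(a',v)-|\Pi_S(a'-a)|^2-j|(I-\Pi_S)(a'-a)|^2.$$
Comparison with $a'=a$ shows that any limit point $a_\infty$ of $(a_j)$ lies in $A\cap(a+\ran S)$ and satisfies
$$z\cdot a_\infty-h(a_\infty,v)-|a_\infty-a|^2\ge z\cdot a-h(a,v).$$
Therefore $a_j\to a$. Since $A$ and $h(\cdot,v)$ are convex, the first-order condition at $a_j$ says that $(a_j,v,z_j)\in\Gamma$, where
$$z_j=z-2\Pi_S(a_j-a)-2j(I-\Pi_S)(a_j-a).$$
Note that $\Pi_Sz_j\to\Pi_Sz$. Thus $(a,v,\Pi_Sz)$ lies in the closure of the set $\Gamma'=\{(a',v',\Pi_Sz'):(a',v',z')\in\Gamma\}$.

Now fix a relaxed system. Only $\Pi_SZ$ enters (\ref{system}). Where $|\Pi_SZ|>j$, replace $(a,v,\Pi_SZ)$ by a fixed point of $\Gamma'$ whose last component is zero. Elsewhere replace it by a point within distance $1/j$, taken from a finite subset of $\Gamma'$. Then approximate the finitely many predictable level sets, in $dt\otimes d\PP$-measure, by finite unions of predictable rectangles.

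We obtain predictable step processes $(a^j,v^j,Z^j)$, with deterministic jump times and finitely many values in $\Gamma$, such that
$$(a^j,v^j)\to(a,v)\mbox{ in measure},\qquad \int_0^T(Z^j-Z)\cdot dM\to0\mbox{ in }L^p.$$
With the same $L$ and $\omega$, these define control systems whose payoffs converge, by (A1.1)--(A1.2). Hence $V_0'=V_0$.

\medskip
{\bf Step 3.}\quad {\it Reduction to finitely many variables.} We continue with the same system. Consider variables $\chi\cdot\varphi$, where $\chi$ is a bounded $\cG_T$-measurable vector and $\varphi$ is a vector of $C_b^2$ functions of finitely many increments of $N$. They are dense in $L^p(\cG_T\vee\sigma(N))$. Subtracting the conditional expectation given $\cG_T$ amounts to centering $\varphi$. So we can approximate $\omega$ within $1/j$ in $L^p$ by such a variable with $\E\varphi=0$.

Choose dates $0=t_0<\dots<t_\ell=T$, of mesh at most $1/j$, that include the jump times of the controls and the times used by $\varphi$. Write $\tau_i=t_{i+1}-t_i$, and let $\Delta_i$ denote the increment over $(t_i,t_{i+1}]$. Let $(a_i,v_i,Z_i)$ be the value of $(a^j,v^j,Z^j)$ on this interval. We regard $\varphi$ as a function of $\mathsf N=(\Delta_iN)_{i<\ell}\in\R^{n\ell}$.

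We have $\E[\Delta_iL|\cG_{t_i},\Delta_iM]=0$. Indeed, a bounded $\cG_{t_i}$-measurable multiple of $\exp(\sqrt{-1}\,u\cdot\Delta_iM)$ is a $\cG_{t_i}$-measurable variable plus a stochastic integral against $M$ over $(t_i,t_{i+1}]$. Both terms are orthogonal to $\Delta_iL$.

Truncate $\Delta_iL$ and subtract the conditional mean of the truncation. This gives bounded $\cG_{t_{i+1}}$-measurable variables $l_i$ with
$$\E[l_i|\cG_{t_i},\Delta_iM]=0,\qquad \Big\|L_0+\sum_il_i-L_T\Big\|_{L^p}\le1/j.$$
Consequently, as $j\to\infty$,
\begin{equation}\label{wj}
w^j:=L_0+\sum_i\big[h(a_i,v_i)\tau_i+Z_i\cdot\Delta_iM+l_i\big]+\chi\cdot\varphi(\mathsf N)\longrightarrow w\quad\mbox{in }L^p.
\end{equation}

\medskip
{\bf Step 4.}\quad {\it The review mechanism.} Fix $j$ and list the variables in the order
$$(L_0,a_0,v_0,Z_0),\ \ \Delta_0M,\ \ (l_0,a_1,v_1,Z_1),\ \ \Delta_1M,\ \ \dots,\ \ \Delta_{\ell-1}M,\ \ (l_{\ell-1},\chi).$$
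Each $\Delta_iM$ is independent of the entries before it. For each group in parentheses, take a regular conditional law given the earlier entries. Modify these laws on null sets so that, for {\it every} value of the earlier entries, the controls lie in their finite subset of $\Gamma$, the variables $l_i$ and $\chi$ obey their bounds, and $l_i$ has mean zero.

The leader splits $\theta$ into independent uniform variables, one for each date. At time $0$ he draws and announces the first group. At $t_{i+1}$ the follower reports a vector $y_i\in\R^n$, which is meant to be $\Delta_i\hat Y$. The leader enters $y_i-a_i\tau_i$ in the list in place of $\Delta_iM$. He draws the next group, and announces it if $t_{i+1}<T$.

At $T$ he computes the residual $\nu=(\Delta_iY-y_i)_{i<\ell}$ and delivers
\begin{equation}\label{contract}
\begin{aligned}
w&=w^\circ+\beta_u(\nu),\\
w^\circ&=L_0+\sum_i\big[h(a_i,v_i)\tau_i+Z_i\cdot(y_i-a_i\tau_i)+l_i\big]+\chi\cdot\varphi(\nu).
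\end{aligned}
\end{equation}
Here $\beta_u$ is the bet (\ref{bet}) for $\mathsf N$, and $u=(Z_i)_{i<\ell}-g$. The vector $g$ is the gradient at $0$ of $\delta\mapsto\chi\cdot\E\varphi(\mathsf N+\delta)$. By Taylor's formula there is a constant $C_j$ such that
$$\chi\cdot\E\varphi(\mathsf N+\delta)\le g\cdot\delta+C_j|\delta|^2\quad\mbox{for all }\delta.$$
We take $K>\max\{C_j,\,j(2n\ell+1)\}$.

Let the follower use any strategy, with effort $a'$. By Lemma 2.1,
$$w\le L_0+\sum_iZ_i\cdot\Delta_iY+\mbox{const},$$
so $w^+$ is integrable. We have $\nu=\mathsf N+\delta$, where the errors $\delta_i=\Delta_i\hat Y-y_i$ are functions of $(X,\theta,\eta)$. By (\ref{indep}) and (\ref{betmean}),
\begin{equation}\label{domination}
\E[w|X,\theta,\eta]\le L_0+\sum_i\big[h(a_i,v_i)\tau_i+Z_i\cdot(\Delta_i\hat Y-a_i\tau_i)+l_i\big]-(K-C_j)|\delta|^2.
\end{equation}

Each $l_i$ has mean zero, because it is drawn with a fresh lottery after $y_i$ is sent. Each $Z_i\cdot\Delta_iM$ also has mean zero. Therefore
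$$J_1\le\E L_0+\sum_i\E\int_{t_i}^{t_{i+1}}\big[Z_i\cdot(a'_t-a_i)-h(a'_t,v_i)+h(a_i,v_i)\big]dt-(K-C_j)\E|\delta|^2.$$
The integrands are nonpositive, since $(a_i,v_i,Z_i)\in\Gamma$. So $J_1\le\E L_0$, with equality for the obedient and truthful strategy $a'_t=a_i$, $y_i=\Delta_i\hat Y$.

This strategy is thus a best response. Under it $w\in L^p$, because $u$ is bounded, and so the pair is admissible. If $h$ is strictly convex in $a$, every best response is obedient and truthful, up to null sets.

\medskip
{\bf Step 5.}\quad {\it The leader's payoff.} Under this best response, the list in Step 4 has the same law as in the system, and it is independent of $N$. Hence the values of $Y$ at the dates, the integral $\int f\,dt$ and $w^\circ$ have the same joint law as their counterparts in the approximation (\ref{wj}).

In both settings, $Y$ differs from its polygonal interpolation by a term whose supremum norm tends to zero in $L^p$. This holds because the drift is bounded and the mesh tends to zero. Thus $(Y,\int f\,dt,w^\circ+1/j)$ converges in law to the corresponding triple of the original system, with uniformly integrable $p$-th powers.

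Finally, $\beta_u\le1/j$ gives $G(Y,w)\ge G(Y,w^\circ+1/j)$. So $\liminf_jJ_2$ is at least the payoff of the system, and $V\ge V_0'$. The five steps prove our main theorem.

\medskip
\noindent{\bf Theorem 2.2}\quad{\it Let {\bf (A1.1)--(A1.2)} hold, and let $\Pi_1$ be any orthogonal projection.

{\rm(a)} $V=V_0=V_0'$. The value is approached by the review mechanisms (\ref{contract}), in which obedience and truthful reporting form a best response. This best response is unique, up to null sets, if $h$ is strictly convex in $a$.

{\rm(b)} If (\ref{neutral}) holds, then allowing feedback does not change the value, and
\begin{equation}\label{reduced}
V=\sup\E\Big[\int_0^T\big(f(a_t,v_t)+B\cdot a_t\big)dt-\Phi\Big(L_T+\int_0^Th(a_t,v_t)dt+\int_0^TZ_t\cdot dM_t\Big)\Big]
\end{equation}
over control systems. In particular, $V$ depends on the noise and the information only through $S$.}
\medskip

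Problem (\ref{reduced}) is a finite-horizon problem of the type in \cite{San,CPT}, with lotteries, for an output whose covariance is $S$. The leader does as well as if he observed the follower's forecast, however noisy his own observation is.

\section{A special case: Overlapping information}

We now identify the information structures in which the leader can compute the reports himself. The conditional covariance of $M_t$ given $M+N$ is $t\Theta$, where
\begin{equation}\label{Theta}
\Theta=S-S\Sigma^{-1}S=S\Sigma^{-1}R=R\Sigma^{-1}S.
\end{equation}
From the definitions of $S$ and $\Pi_2$,
$$\sigma^\top\Sigma^{-1}\Theta\Sigma^{-1}\sigma=\Pi_2\Pi_1\Pi_2-\Pi_2\Pi_1\Pi_2\Pi_1\Pi_2
=\big[(I-\Pi_2)\Pi_1\Pi_2\big]^\top\big[(I-\Pi_2)\Pi_1\Pi_2\big].$$
The matrix $\sigma$ has full row rank. Hence $\Theta=0$ exactly when $\Pi_1\Pi_2=\Pi_2\Pi_1\Pi_2$. By transposition, this holds exactly when the two projections commute.

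Suppose that $\Theta=0$. Then $S\Sigma^{-1}$ vanishes on $\ran R$ and is the identity on $\ran S$. In the review mechanism, let the leader replace the report by
\begin{equation}\label{computed}
y_i=a_i\tau_i+S\Sigma^{-1}(\Delta_iY-a_i\tau_i).
\end{equation}
This depends on $Y$ only through $Y^c$, so the new mechanism is silent and has no feedback.

Expression (\ref{computed}) is unchanged when $Y$ is replaced by $\hat Y$. It is therefore a report that the follower could have sent, and it equals $\Delta_i\hat Y$ when he is obedient. The new game is thus the old one with the follower restricted to a set of strategies that contains his best response. We have proved the following.

\medskip
\noindent{\bf Theorem 3.1}\quad{\it The information is overlapping if and only if $\Theta=0$. In that case, under {\bf (A1.1)--(A1.2)}, the supremum of $J_2$ over admissible pairs with a silent mechanism and no feedback equals $V_0$.}
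\medskip

For the structure of \cite{SWX}, the output has coordinates $dY^{(2)}=a^{(2)}dt+dW_2$ and $dY^{(3)}=a^{(3)}dt+dW_3$, and $S={\rm diag}(0,1)$. The set $\Gamma_S$ requires only that $a^{(3)}$ be optimal for the given $a^{(2)}$. So, in the limit, the leader can dictate the effort that he monitors privately. Moral hazard remains only in the coordinate that both players observe.

\section{A continuous-time principal-agent problem}

We return to Example 1.1, in any dimension. The quadratic preferences in \cite{SWX} are convex in consumption and have no maximum when consumption is unconstrained. We give the agent exponential utility, as in \cite{He,Wil}. The principal is risk neutral, and the agent's wealth receives no direct shocks.

Mechanisms are as in Subsection 1.2, and feedback is allowed. The principal's running control is a payment rate $s\in\R$, and he pays $\xi$ at time $T$. The agent chooses any bounded $\R^n$-valued effort, at the monetary cost $h(a)=\frac12a^\top Qa$, where $Q$ is positive definite. He also chooses a hidden predictable consumption $c$ with $\int_0^T|c_t|dt<\infty$. His wealth satisfies
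$$dm_t=(rm_t+s_t-c_t)dt,\qquad m_0\mbox{ given}.$$

Put $x_t=c_t-h(a_t)$ for $t<T$, and $x_T=m_T+\xi$. Let $\mu$ be the measure $e^{-rt}dt$ on $[0,T)$ plus a mass $e^{-rT}$ at $T$. Let $P=\int_0^Te^{-rt}s_tdt+e^{-rT}\xi$ be the present value of the payments. For a risk aversion $\gamma>0$ and a productivity vector $B\in\R^n$, the payoffs are
\begin{equation}
J_1=-\E^\alpha\int e^{-\gamma x_t}\mu(dt),\qquad J_2=\E^\alpha\Big[\int_0^Te^{-rt}B\cdot dY_t-P\Big].
\end{equation}
The wealth equation gives the budget identity
\begin{equation}\label{budget}
\int x_t\,\mu(dt)=m_0+P-\int_0^Te^{-rt}h(a_t)dt.
\end{equation}

Let $D(t)=e^{rt}\mu([t,T])$ and $\gamma_t=\gamma/D(t)$. Here a pair is admissible if the strategy is a best response, $P\in L^1$, $\E\int e^{-2\gamma x_t}\mu(dt)<\infty$, and $J_1\ge-D(0)e^{-\gamma\bar x}$ for a given $\bar x$. Define
\begin{equation}\label{explicit}
\begin{gathered}
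a^*_t=(Q+\gamma_tQSQ)^{-1}B,\qquad Z^*_t=Qa^*_t,\\
V_*=m_0-D(0)\bar x+\frac12\int_0^Te^{-rt}B\cdot a^*_tdt.
\end{gathered}
\end{equation}

\medskip
{\bf Step 1.}\quad {\it An upper bound.} Take an admissible pair, and use the filtration of Subsection 2.1 with all of $\cF_T$ added at $T$. Put $\lambda_t=e^{-\gamma x_t}$. Perturbing consumption in a bounded predictable direction $\psi$, with effort and reports unchanged, gives the Euler equation
$$\E\int_0^Te^{-rt}\psi_t(\lambda_t-\lambda_T)dt=0.$$
We may therefore identify $\lambda_t$ with the positive c\`adl\`ag martingale $\E[\lambda_T|\cG_t]$. Define $x^\circ$ by $e^{-\gamma x^\circ}=\E\lambda_T$. Then $J_1=-D(0)e^{-\gamma x^\circ}$, and so $x^\circ\ge\bar x$.

For $\Xi=-\int\lambda_t\,\mu(dt)$ we have $d\E[\Xi|\cG_t]=-e^{-rt}D(t)d\lambda_t$. Condition (A2.1) holds with
$$k_t(a')=e^{-rt}e^{-\gamma(c_t-h(a'))},\qquad\nabla k_t(a_t)=e^{-rt}\gamma\lambda_tQa_t.$$
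Put $Z=Qa$. Theorem 2.1 yields
$$d\lambda_t=-\gamma_t\lambda_{t-}Z_t\cdot dM_t+dO_t,$$
where the martingale $O$ is strongly orthogonal to $M$. By It\^o's formula,
$$\Lambda_t=e^{\gamma x^\circ}\lambda_t\Big/\cE\Big(-\int\gamma_sZ_s\cdot dM_s\Big)_t$$
is a positive local martingale with $\E\Lambda_0=1$. Hence $\E\Lambda_t\le1$. Taking logarithms,
\begin{equation}\label{x}
x_t=x^\circ+\int_0^t\frac1{D(s)}\Big(Z_s\cdot dM_s+\frac{\gamma_s}2Z_s^\top SZ_sds\Big)-\frac1\gamma\log\Lambda_t.
\end{equation}

Integrate (\ref{x}) against $\mu$ and use (\ref{budget}). With $Q_t=Q+\gamma_tQSQ$, this gives
\begin{equation}\label{P}
P=D(0)x^\circ-m_0+\int_0^Te^{-rt}\Big(\frac12a_t^\top Q_ta_tdt+Z_t\cdot dM_t\Big)-\frac1\gamma\int\log\Lambda_t\,\mu(dt).
\end{equation}
Take expectations, complete the square, and use $\E\Lambda_t\le1$:
\begin{equation}\label{loss}
\begin{aligned}
V_*-J_2\ge{}&D(0)(x^\circ-\bar x)+\frac12\E\int_0^Te^{-rt}(a_t-a_t^*)^\top Q_t(a_t-a_t^*)dt\\
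&+\frac1\gamma\E\int(\Lambda_t-1-\log\Lambda_t)\,\mu(dt).
\end{aligned}
\end{equation}
All three terms are nonnegative, so $J_2\le V_*$.

\medskip
{\bf Step 2.}\quad {\it A mechanism with one report.} Let $s=0$ and let the messages carry nothing else. At $T$ the agent reports a number $y$, which is meant to be
$$H=\int_0^Te^{-rt}Z^*_t\cdot d\hat Y_t.$$
Integrals of this form are defined pathwise, since $Z^*$ is deterministic and smooth. Put
$$\kappa=D(0)\bar x-m_0+\int_0^Te^{-rt}\Big(\frac12a_t^{*\top}Q_ta^*_t-Z_t^*\cdot a_t^*\Big)dt,\qquad
\nu=e^{rT}\Big(\int_0^Te^{-rt}Z_t^*\cdot dY_t-y\Big).$$
Let $b_1$ be the scalar bet (\ref{bet}) for $\mathsf N=e^{rT}\int_0^Te^{-rt}Z^*_t\cdot dN_t$, with $K=\gamma/\varepsilon$ and $0<\varepsilon<1$. The principal pays
\begin{equation}\label{xi}
\xi=e^{rT}(\kappa+y)-\frac1\gamma\log\big(1-\gamma b_1(\nu)\big).
\end{equation}

Under any strategy, $\nu=\mathsf N+\delta$ with $\delta=e^{rT}(H-y)$. By (\ref{indep}), (\ref{betmean}) and convexity of the exponential,
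$$\E[1-\gamma b_1(\nu)|X,\eta]=1-\varepsilon+\varepsilon e^{-K\delta}\ge e^{-\gamma\delta},$$
with equality if $\delta=0$. Since $m_T$ is a function of $(X,\eta)$, the agent's expected utility is at most what the same effort and consumption would give him if $P$ were $\kappa+H$. Equality holds when he reports truthfully. It remains to solve his problem for $P=\kappa+H$.

Let $x^*$ be the right side of (\ref{x}) with $x^\circ=\bar x$, $Z=Z^*$ and $\Lambda=1$. Under any strategy, $\lambda^*=e^{-\gamma x^*}$ is a martingale with all moments. Since $a^*_t$ maximizes $Z^*_t\cdot a-h(a)$, identity (\ref{budget}) gives
$$\int(x_t-x^*_t)\,\mu(dt)\le0,$$
with equality if $a=a^*$.

If the agent's utility is finite, then $x^-$ has all moments under $\PP^\alpha\otimes\mu$, and the last inequality gives $\int|x_t|\mu(dt)\in L^2$. Concavity and the martingale property of $\lambda^*$ then yield
$$-\E\int e^{-\gamma x_t}\mu(dt)\le-D(0)e^{-\gamma\bar x}+\gamma\E\Big[\lambda^*_T\int(x_t-x_t^*)\,\mu(dt)\Big]\le-D(0)e^{-\gamma\bar x}.$$
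Equality holds for $a=a^*$ and $c=x^*+h(a^*)$.

With the report $y=H$, this strategy is therefore a best response to (\ref{xi}). The pair is admissible, because $b_1(\mathsf N)$ has all moments. Since $1-\gamma b_1\ge1-\varepsilon$,
\begin{equation}\label{near}
J_2\ge V_*+\frac{e^{-rT}}\gamma\log(1-\varepsilon).
\end{equation}
Letting $\varepsilon\downarrow0$, we obtain the value.

\medskip
\noindent{\bf Theorem 4.1}\quad{\it In the model of this section, for every $\Pi_1$, the principal's value over all mechanisms, with or without feedback, is $V_*$ in (\ref{explicit}). It is approached by the contracts (\ref{xi}), which use one scalar report and implement the effort $a^*$ exactly.}
\medskip

Bound (\ref{near}) still holds if the principal always pays out $e^{rT}(\kappa+y)-\gamma^{-1}\log(1-\varepsilon)$, and the excess over $\xi$ goes to a third party. His outlay then does not depend on $Y$, so he gains nothing by misstating his private observation.

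We now ask when the report can be dropped. Put
$$q=\int_0^Te^{-2rt}Z_t^{*\top}\Theta Z^*_tdt.$$

\medskip
{\bf Step 3.}\quad {\it The case $q=0$.} Then $\Theta Z_t^*=0$ for all $t$. By (\ref{Theta}), the row vector $Z_t^{*\top}S\Sigma^{-1}$ vanishes on $\ran R$ and agrees with $Z_t^{*\top}$ on $\ran S$. Let the principal use
$$y=\int_0^Te^{-rt}Z^*_t\cdot\big[a^*_tdt+S\Sigma^{-1}(dY_t-a_t^*dt)\big]$$
in (\ref{xi}). This is unchanged when $Y$ is replaced by $\hat Y$, and it equals $H$ when $a=a^*$. As in Section 3, the best response is preserved. So (\ref{near}) holds for a silent mechanism.

\medskip
{\bf Step 4.}\quad {\it The case $q>0$.} Suppose that $J_2\to V_*$ along a sequence of admissible pairs with silent mechanisms. All three terms in (\ref{loss}) then tend to zero. For each $\epsilon>0$ there is a constant $C_\epsilon$ such that
$$|\log z|\le\epsilon+C_\epsilon(z-1-\log z)\quad\mbox{for all }z>0.$$
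Hence $\E\int|\log\Lambda_t|\mu(dt)\to0$. It follows from (\ref{P}) that, for a fixed constant $\kappa'$,
\begin{equation}\label{forced}
\E\Big|P-\kappa'-\int_0^Te^{-rt}Z_t^*\cdot dM_t\Big|\longrightarrow0.
\end{equation}

For each pair put $\delta=a-a^*$, and let $\tilde\PP$ have density $\cE(-\int\delta^\top\Sigma^{-1}d(M+N))_T$ with respect to $\PP^\alpha$. Under $\tilde\PP$, the processes
$$\tilde M=M+\int S\Sigma^{-1}\delta\,dt,\qquad\tilde N=N+\int R\Sigma^{-1}\delta\,dt$$
are independent Brownian motions with covariances $S$ and $R$. They are independent of $\theta$, and $Y=\int a^*dt+\tilde M+\tilde N$.

The relative entropy of $\PP^\alpha$ with respect to $\tilde\PP$ is $\frac12\E\int_0^T\delta^\top\Sigma^{-1}\delta\,dt$, which tends to zero. Put $\tilde H=\int_0^Te^{-rt}Z_t^*\cdot d\tilde M_t$. Pinsker's inequality and (\ref{forced}) give, for every $\epsilon>0$,
\begin{equation}\label{contra}
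\tilde\PP\big(|P-\kappa'-\tilde H|\le\epsilon\big)\longrightarrow1.
\end{equation}

In a silent mechanism, $P$ is a function of $(Y,\theta)$. On the other hand, $\tilde M-S\Sigma^{-1}(\tilde M+\tilde N)$ is a Brownian motion with covariance $\Theta$, independent of $(Y,\theta)$. Given $(Y,\theta)$, the variable $\tilde H$ is therefore Gaussian with variance $q$. The probability in (\ref{contra}) is thus at most $2\epsilon/\sqrt{2\pi q}$, which is a contradiction for small $\epsilon$.

Finally, $Z^*_t=(I+\gamma_tQS)^{-1}B$ is an invertible linear function of $B$. Combining Steps 3 and 4 with the first assertion of Theorem 3.1 gives the following.

\medskip
\noindent{\bf Theorem 4.2}\quad{\it In the model of this section, the value over silent mechanisms, with or without feedback, equals $V_*$ if and only if $\Theta Z^*_t=0$ for all $t\in[0,T]$. If the information is overlapping, this holds for every $B$. Otherwise it holds only on a proper linear subspace, and for every other $B$ the silent value is strictly less than $V_*$.}
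\medskip

In Example 1.1, let the principal observe the output alone and take $Q=1$. Then $S=\sigma_1^2+\sigma_3^2$ and $R=\sigma_2^2$, so
\begin{equation}
a_t^*=\frac{B}{1+\gamma_t(\sigma_1^2+\sigma_3^2)}.
\end{equation}
For $\sigma_2=0$ this is the Holmstr\"om--Milgrom effort with risk aversion $\gamma_t$. For $\sigma_1=\sigma_3=0$ it is the first-best effort of Mirrlees. If $B$, $S$ and $R$ are all nonzero, the value does not depend on the size of $\sigma_2$, but it cannot be approached without the agent's report.

\section{Concluding remarks}

In the models studied here, the only incentive constraints that affect the leader's value come from deviations that the follower can hide in the noise he observes. A bet on his forecast removes the others at an arbitrarily small cost. Under overlapping information the leader can compute the obedient follower's forecast. Theorem 4.2 shows that under any other information structure he may have to ask for it.

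The results rely on commitment, on unbounded fines, and on effort entering only the drift, additively. They concern suprema, and we do not claim that these are attained. We have not determined the value under limited liability, the silent value when $\Theta Z^*\ne0$, or the value when the volatility depends on a state that the follower does not observe.

\end{document}
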